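# The size of the drift sets sharp limits on the smoothing effect of noise in diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elamvazhuthi, Oymak and Pasqualetti showed that a stochastic reverse process with bounded drift turns a small score matching loss into a small $L^2$ error between densities, and that it can reach every positive $C^1$ density exactly. We determine how both properties depend on the drift bound $M$, on any bounded connected $C^2$ domain in $\mathbb R^d$. First, the worst $L^2$ error compatible with a loss $\epsilon^2$ has exact order $\epsilon+\epsilon^2M^{d/2}$. Their boundedness hypothesis can therefore be relaxed to $M=o(\epsilon^{-4/d})$, and no further. Second, the logarithm of the generated density has modulus of continuity $CMr\log^2(1/r)$, and an explicit drift attains this order at all scales between $1/M$ and a constant. Consequently, a target whose score has size $L$ and derivative $O(L^2)$ requires a drift of order between $L/\log^2L$ and $L$. Both extremes occur.

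## 1. INTRODUCTION

A score based generative model produces samples by driving noise through a differential equation with a learned drift (Song et al., 2021). When the equation is stochastic, diffusion smooths the law of the sample, while the drift can sharpen it. The balance between the two decides which densities can be generated, and in which norms a trained model is accurate.

Elamvazhuthi, Oymak and Pasqualetti (2023), henceforth EOP, studied this balance as a control problem for the Fokker–Planck equation. They proved that a vanishing score loss forces $L^2$ convergence of densities if the learned drifts are uniformly bounded. Their Gronwall argument gives a constant that is exponential in that bound. They also reached every $C^1$ density $\rho_d\ge l>0$ with a drift of size $C\|\nabla\rho_d\|_\infty/l$, building on Moser (1965) and Elamvazhuthi et al. (2019).

Without a drift bound, the loss controls relative entropy and total variation (Bogachev et al., 2016; Chen et al., 2023). Recent refinements include Dupuis et al. (2026) and Giapitzakis et al. (2026). Lee et al. (2022) obtain the stronger $\chi^2$ control from uniformly accurate scores. To our knowledge, no sharp $L^2$ estimate in terms of the loss was available.

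For densities generated by bounded drifts, the literature provides Gaussian estimates (Aronson, 1968; Menozzi et al., 2020), optimal pointwise bounds (Qian and Zheng, 2002; Baños and Krühner, 2014), and Hölder continuity (Baños and Krühner, 2016). To compare the drift with the score, one needs an estimate on the logarithm of the density. Dividing a Hölder bound by a pointwise lower bound loses a factor exponential in $M$. The parabolic Harnack inequality compares different times, and gradient estimates of the type of Li and Yau (1986) use derivatives of the coefficients. The closest precedent for our argument is inviscid. Khanin et al. (2003) showed that a bounded time-dependent potential can accelerate Lagrangian minimizers to a speed polylogarithmic in the time horizon, and no further. We borrow their comparison of average speeds over geometric time scales and their idea of a moving perturbation.

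This paper makes two contributions: i) matching upper and lower bounds on the density error in terms of the loss and the drift bound; ii) a sharp equal-time estimate for the log-density, which identifies the largest possible gap between the score and the least drift.

Section 2 poses the two problems and Section 3 fixes notation. Section 4 states the results. All proofs are in Appendix A.

## 2. Problem Formulation and Motivation

We take the time horizon to be $1$, since other horizons reduce to this one by rescaling the domain. The process
$$dX=V_t(X)\,dt+\sqrt2\,d\mathbf W+d\psi$$
is kept in $\bar\Omega$ by the reflection term $\psi$. Its density solves
$$\partial_t\rho=\Delta\rho-\nabla\cdot(V\rho)\ \text{ in }\Omega,\qquad \vec n\cdot(\nabla\rho-V\rho)=0\ \text{ on }\partial\Omega. \tag{1}$$

Let $P_t$ be the Neumann heat semigroup, $\rho_d$ the data density, and $\rho_n=1/|\Omega|$ the noise density. The stochastic reverse process corresponds to $\rho_t=P_{1-t}\rho_d$ and $V_t=2\nabla\log\rho_t$. A learned drift $U$ has loss
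$$\mathcal L(U)=\int_0^1\!\!\int_\Omega|U-V|^2\rho\,dx\,dt .$$
Let $\hat\rho$ solve (1) with drift $U$ and $\hat\rho_0=\rho_0$. The worst error is
$$\mathcal E_p(\epsilon,M)=\sup\Big\{\sup_{t\le1}\|\hat\rho_t-\rho_t\|_p:\ \mathcal L(U)\le\epsilon^2,\ \|U\|_\infty\le M\Big\}.$$
EOP's continuity result says that $\mathcal E_2(\epsilon,M)\to0$ as $\epsilon\to0$ for fixed $M$. Our first question is: *how fast may $M$ grow as the loss decreases?*

A sampler need not follow the reverse heat flow. The cost of a target is
$$\mathcal M(\rho_d)=\inf\{M\ge1:\ \text{some } V \text{ with }\|V\|_\infty\le M\text{ steers (1) from }\rho_n\text{ to }\rho_1=\rho_d\}.$$
The drift of the reverse process is at least as large as the score $\nabla\log\rho_d$ in the supremum norm. Our second question is: *how much smaller than the score can $\mathcal M(\rho_d)$ be?* Lower bounds on $\mathcal M$ apply to neural SDEs of every width.

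## 3. Notation and Preliminaries

The set $\Omega\subset\mathbb R^d$ is open, bounded and connected, with $C^2$ boundary and diameter $D$. We assume $0\in\Omega$. Unless stated otherwise, positive constants $c,C$ depend only on $\Omega$, and $A\asymp B$ means $cB\le A\le CB$. We write
$$\lambda(r)=\log(eD/r),\qquad G^\kappa_t(z)=t^{-d/2}e^{-\kappa|z|^2/t}.$$
Drifts are bounded and measurable, and initial data are probability densities in $L^2(\Omega)$. Solutions of (1) are the usual unique weak solutions in $L^2(0,1;H^1)\cap C([0,1];L^2)$.

Let $\delta(x,y)$ be the length of a shortest path in $\bar\Omega$. Then $|x-y|\le\delta(x,y)\le C|x-y|$, and $|B(x,r)\cap\Omega|\ge cr^d$ for $x\in\bar\Omega$ and $r\le1$. Smoothing a multiple of the inward normal gives a smooth field $\nu$ and a constant $c_0>0$ such that
$$B(z+\varepsilon\nu(z),\varepsilon)\subset\Omega\qquad(z\in\bar\Omega,\ 0<\varepsilon\le c_0). \tag{2}$$

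For $0<t\le1$, the kernel $h_t$ of $P_t$ satisfies
$$cG^C_t(x-y)\le h_t(x,y)\le CG^c_t(x-y),\qquad|\nabla_xh_t(x,y)|\le Ct^{-1/2}G^c_t(x-y). \tag{3}$$
For the two-sided bound, see Gyrya and Saloff-Coste (2011). The gradient bound follows from the upper bound and the local estimate $r|\nabla u|\le C\sup|u|$ for Neumann solutions on parabolic cylinders of radius $r$, which holds up to the boundary (Lieberman, 1987).

The next assumption is needed only for the first question.

**Assumption 1.** For some $l>0$ and $K\ge1$, the reference solution of (1) satisfies $l\le\rho\le K$ and $\|V\|_\infty\le K$.

By (3), it holds for the reverse process of every Lipschitz density that is bounded below by a positive constant. By Lemma 7 below, it also holds for every bounded drift started from $\rho_n$.

## 4. Analysis

We begin with the relation between the loss and the density error.

**Theorem 1 (Worst error for a given loss).** *Suppose Assumption 1 holds. For $1\le p\le2$, $0<\epsilon\le1$ and $M\ge4K$,*
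$$\mathcal E_p(\epsilon,M)\asymp\epsilon+\epsilon^2M^{d(1-1/p)}.$$
*The upper constant depends only on $\Omega,K$, and the lower constant only on $\Omega,K,l$. The lower bound is attained at $t=1$.*

Thus $L^2$ convergence is guaranteed exactly when $\epsilon\to0$ and $\epsilon^2M^{d/2}\to0$. Around every reference trajectory, there are drifts whose loss tends to zero while the $L^p$ error tends to infinity for all $p>1$.

The upper bound holds because only mass $O(\epsilon^2)$ can lie where $\hat\rho$ is large, and noise spreads that mass over a length $1/M$. For the lower bound, we compress such a mass to that length. The loss is weighted by the reference density, so the later stages of compression cost very little.

We turn to the second question.

**Theorem 2 (Modulus of the log-density).** *Let $M\ge1$ and $\|V\|_\infty\le M$. For every initial density, the solution of (1) satisfies*
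$$|\log\rho_1(x)-\log\rho_1(x')|\le CM\,|x-x'|\,\log^2\frac{eD}{|x-x'|}\qquad(x\ne x').$$

The proof conditions the process on its endpoint and follows its average speed $v$ over shrinking final intervals. Down to length $M^{-2}$, halving the interval raises $\sqrt v$ by at most $C\sqrt M$. After $k$ halvings, $v=O(Mk^2)$. A suitably moving drift achieves this growth.

**Theorem 3 (The squared logarithm is attained).** *There is $r_*>0$ such that, for all large $M$, some drift with $\|V\|_\infty\le CM$ steers $\rho_n$ to a smooth positive density $\rho_1$ satisfying*
$$\log\rho_1(0)-\log\rho_1(r\mathbf e_1)\ge cMr\lambda(r)^2\qquad(1/M\le r\le r_*).$$
*Moreover, $\|\nabla\log\rho_1\|_\infty\asymp M\log^2M$ and $\|\nabla^2\log\rho_1\|_\infty\le CM^2$.*

Fixing $r$ and letting $M\to\infty$ shows that Theorem 2 fails for every modulus that is $o(r\lambda(r)^2)$, even if an additive constant is allowed. The steep part of this example lies in the tail of the density, where additive estimates carry little information.

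In the other direction, a drift comparable to the score always suffices.

**Proposition 4 (Exact control at the cost of the score).** *If $\|\nabla\log\rho_d\|_\infty\le L$ and $L\ge1$, then some drift with $\|V\|_\infty\le CL$ steers $\rho_n$ to $\rho_d$ at time $1/2$ and holds it there.*

For $\rho_d\propto e^{-Lx_1}$, this replaces EOP's bound, which is exponential in $L$, by a linear one. Together, these results answer the second question.

**Corollary 5 (The least drift).** *Let $\rho_d\in C^2(\bar\Omega)$ be positive, with $L=\|\nabla\log\rho_d\|_\infty\ge1$ and $\|\nabla^2\log\rho_d\|_\infty\le\beta L$. Then*
$$\frac{cL}{\log^2(e+\beta)}\le\mathcal M(\rho_d)\le CL .$$
*Each bound is attained up to a constant by a family with $L\to\infty$ and $\beta\le CL$. The upper one is attained by $\rho_d\propto2+\sin kx_1$.*

For this last family, $\|\nabla\rho_d\|_\infty/\min\rho_d=k$ when $k$ is large. Hence EOP's controllability bound cannot be improved as a function of that ratio alone.

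EOP close by observing that noise obstructs disconnected supports. We can give the size of this obstruction.

**Corollary 6 (Targets with edges).** *Let $\rho_d$ be uniform on a nonempty open set $A\Subset\Omega$ with Lipschitz boundary, possibly disconnected, and let $\rho_0=\rho_n$. For large $M$, with constants depending on $\Omega$ and $A$,*
$$\inf_{\|V\|_\infty\le M}\|\rho_1-\rho_d\|_2\asymp M^{-1/2}.$$

## 5. Conclusion

Noise converts score accuracy into $L^2$ accuracy only while $\epsilon^2M^{d/2}$ is small. It also forces the drift to be as large as the score, up to a squared logarithm that cannot be removed. Our constants depend on the domain, and hence on the dimension. Our examples are general vector fields, and we do not claim that training produces them. The dependence on dimension and the best constant in Theorem 2 remain open.

## Appendix A. Supplementary Results

In all four lemmas, $\|V\|_\infty\le M$ and $M\ge1$. The first is a standard perturbation estimate, proved here to track the dependence on $M$.

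**Lemma 7.** *There is a positive continuous kernel $\Gamma_{s,t}$, satisfying the Chapman–Kolmogorov identity, with $\rho_t(x)=\int\rho_s(y)\Gamma_{s,t}(y,x)\,dy$. If $\tau=t-s\le M^{-2}$ and $0<r=|x-x'|\le\sqrt\tau$, then*
$$cG^C_\tau(x-y)\le\Gamma_{s,t}(y,x)\le CG^c_\tau(x-y), \tag{4}$$
$$|\Gamma_{s,t}(y,x)-\Gamma_{s,t}(y,x')|\le Cr\Big(\tau^{-1/2}+M\log\frac{e\sqrt\tau}r\Big)G^c_\tau(x-y). \tag{5}$$

**Proof.** Iterate Duhamel's formula
$$\Gamma_{s,t}(y,x)=h_\tau(y,x)+\int_s^t\!\!\int_\Omega\Gamma_{s,u}(y,z)\,V_u(z)\cdot\nabla_zh_{t-u}(z,x)\,dz\,du .$$
By (3) and Gaussian convolution, the $j$th term is continuous and bounded by $C(CM\sqrt\tau)^jG^c_\tau(x-y)/(j/2)!$. The series therefore represents the solution and gives the upper bound in (4). Uniqueness gives the Chapman–Kolmogorov identity, and $\Gamma\ge0$ because (1) preserves sign.

The series also gives $|\Gamma-h|\le CM\sqrt\sigma\,\sigma^{-d/2}$ over a time step $\sigma\le M^{-2}$. Hence $\Gamma\ge c\sigma^{-d/2}$ at distances up to $3\sqrt\sigma$, provided $M\sqrt\sigma\le c_1$ for a small constant $c_1$. Split $\tau$ into $j=\lceil c_1^{-2}+\delta(x,y)^2/\tau\rceil$ equal steps, and integrate over balls of radius $\sqrt{\tau/j}$ along a shortest path. This yields $\Gamma\ge c^j\tau^{-d/2}$, which is the lower bound.

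The semigroup property and (3) give $|\nabla_x\nabla_zh_u|\le Cu^{-1}G^c_u$. Thus
$$|\nabla_zh_u(z,x)-\nabla_zh_u(z,x')|\le\begin{cases}Cru^{-1}G_u^c(x-z),&u\ge r^2,\\ Cu^{-1/2}\big(G_u^c(x-z)+G_u^c(x'-z)\big),&u<r^2.\end{cases}$$
Insert this in Duhamel's formula, and use (3) for its first term, to obtain (5). ∎

**Proof of Theorem 1.** *Upper bound.* By (4), $\hat\rho$ is bounded above and away from zero, so we may differentiate the relative entropy. With $f=\log(\rho/\hat\rho)$,
$$\frac d{dt}\int\rho f=-\int\rho|\nabla f|^2+\int\rho\,(V-U)\cdot\nabla f\le\frac14\int\rho|V-U|^2 .$$
Relative entropy dominates the squared Hellinger distance. For every $s$, we obtain
$$\int(\sqrt{\hat\rho_s}-\sqrt{\rho_s})^2\le\frac{\epsilon^2}4,\qquad\text{and hence}\qquad\int_{\{\hat\rho_s\ge4K\}}\hat\rho_s\le\epsilon^2. \tag{6}$$

If $t>M^{-2}$, split $\hat\rho_{t-M^{-2}}$ according to whether it exceeds $4K$, and propagate both parts using (4). Young's inequality gives
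$$\hat\rho_t\le C_1K+w,\qquad\|w\|_p\le C\epsilon^2M^{d(1-1/p)},$$
with $C_1\ge1$. For $t\le M^{-2}$, the same holds with $w=0$.

Where $\hat\rho_t\le2C_1K$, we have $|\hat\rho_t-\rho_t|\le C\sqrt K\,|\sqrt{\hat\rho_t}-\sqrt{\rho_t}|$. Elsewhere, $0\le\hat\rho_t-\rho_t\le2w$. Since $p\le2$, the upper bound follows from (6).

*Lower bound.* Constants may now depend on $K$ and $l$. Let $u$ be Lipschitz and $J$ bounded, both compactly supported in $\Omega$, with
$$u_0=0,\qquad u\ge-l/2,\qquad\partial_tu=-\nabla\cdot J.$$
Then $\hat\rho=\rho+u$ solves (1) with drift $U=(V\rho+\nabla u+J)/\hat\rho$. Since $\hat\rho\ge\max(\rho/2,|u|)$,
$$|U|\le2K+\frac{|\nabla u+J|}{\hat\rho},\qquad|U-V|\le\frac{|\nabla u+J|+K|u|}{\hat\rho}. \tag{7}$$

Fix $0\ne\zeta\in C_c^\infty(\Omega)$, and take $u=c\epsilon t\,\partial_1\zeta$ and $J=-c\epsilon\zeta\mathbf e_1$ with $c$ small. This proves $\mathcal E_p\ge c\epsilon$.

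For the second term, put $\mu=c_2\epsilon^2$ with $c_2$ small. For $a\ge1$, define
$$g(a)=\int_{|z|<a}(e^{a-|z|}-1)\,dz,\qquad r(a)=\Big(\frac\mu{g(a)}\Big)^{1/d},\qquad b_a(x)=e^{(a-|x|/r(a))_+}-1 .$$
Then $\int b_a=\mu$, $g\asymp e^a$, and $0<-r'\le Cr$. The support of $b_a$ has radius $ar\le C\mu^{1/d}$, so it lies inside $\Omega$. On this support,
$$|\nabla b_a|\le(1+b_a)/r,\qquad|\partial_ab_a|\le Ca(1+b_a).$$

Let $J_a$ be the bounded radial field with $\nabla\cdot J_a=-\partial_ab_a$. Because $\int\partial_ab_a=0$, it vanishes for $|x|\ge ar$. For $|x|<ar$,
$$|J_a(x)|=|x|^{1-d}\Big|\int_0^{|x|}\partial_ab_a(s)\,s^{d-1}ds\Big|=|x|^{1-d}\Big|\int_{|x|}^{ar}\partial_ab_a(s)\,s^{d-1}ds\Big|\le Car\,(1+b_a(x)).$$
Here we use the first integral when $|x|\le r$. When $|x|>r$, we use the second, together with $1+b_a(s)=(1+b_a(x))e^{-(s-|x|)/r}$.

Keep $a(t)=1$ initially. Then let $\dot a=1/(ar^2)$, starting at the time that makes $a(1)=a_*$, where $a_*$ is chosen below. This takes time at most $\int_1^\infty ar^2\,da\le C\mu^{2/d}\le1$. Set
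$$u=\tfrac l4(b_{a(t)}-b_1),\qquad J=\tfrac l4\dot aJ_a .$$
Since $b_1<2$, we have $u\ge-l/2$ and $\hat\rho\ge\frac l4(1+b_a)$. Write $r_1=r(1)\le1$. While $a$ is moving, (7) gives
$$|U|\le2K+C_2/r,\qquad|U-V|\le C\big(r^{-1}\mathbf 1_{|x|<ar}+r_1^{-1}\mathbf 1_{|x|<r_1}\big),$$
and $U=V$ before that. Consequently,
$$\mathcal L(U)\le C\int_1^\infty\big(a^dr^{d-2}+r_1^{d-2}\big)ar^2\,da\le C\mu\le\epsilon^2 .$$

If $r(3)<2C_2/M$, then $\epsilon^2M^d\le C$. In that case $\epsilon^2M^{d(1-1/p)}\le C\epsilon$, and the first example suffices. Otherwise choose $a_*\ge3$ with $r(a_*)=2C_2/M$. Then $\|U\|_\infty\le M$, and $u_1\ge ce^{a_*}\ge c\mu M^d$ on $B(0,r(a_*))$. Hence $\|u_1\|_p\ge c\epsilon^2M^{d(1-1/p)}$. ∎

The constants in the two exponents of (4) differ. Theorem 2 requires bounds with the same leading term. We obtain them from the weighted energy method of Davies (1989) and a moving version of Nash's logarithmic average (see Fabes and Stroock, 1986).

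**Lemma 8.** *Let $0\le s<t\le1$, $\tau=t-s$, $m=\max(M,\tau^{-1/2})$ and $\delta=\delta(x,y)$. Put $E=m^2\tau+m\delta\ge1$. Then*
$$\Big|\log\big(\tau^{d/2}\Gamma_{s,t}(y,x)\big)+\frac{\delta^2}{4\tau}\Big|\le CE .$$

**Proof.** Let $a=\delta/(2\tau)$ and $u_\theta=\Gamma_{s,\theta}(y,\cdot)$.

*Upper bound.* Put $\varphi=a\,\delta(\cdot,y)$ and $f=e^\varphi u$. Since $|\nabla\varphi|\le a$,
$$\frac12\frac d{d\theta}\|f\|_2^2=\int\big(-|\nabla f|^2+f^2|\nabla\varphi|^2+fV\cdot\nabla f+f^2V\cdot\nabla\varphi\big)\le(a+M/2)^2\|f\|_2^2 .$$
Take $\sigma=\frac13(a+m)^{-2}\le\min(\tau/3,M^{-2})$. By (4),
$$\|e^\varphi u_{s+\sigma}\|_2\le C\sigma^{-d/4},\qquad\|e^{-\varphi}\Gamma_{t-\sigma,t}(\cdot,x)\|_2\le C\sigma^{-d/4}e^{-a\delta}.$$
Cauchy–Schwarz at time $t-\sigma$ now gives
$$\Gamma_{s,t}(y,x)\le C\sigma^{-d/2}\exp\Big(-\frac{\delta^2}{4\tau}+\frac{M\delta}2+\frac{M^2\tau}4\Big).$$
Finally, $\log(\tau/\sigma)\le C(a+m)\sqrt\tau\le CE$.

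*Lower bound.* Now take $\varepsilon=c_0/m$ and $\sigma=1/(3m(a+m))\le\min(\tau/3,M^{-2})$. Since $1/\tau\le m^2$, we have $c\le\varepsilon^2/\sigma\le CE$.

Let $\gamma_0$ traverse a shortest path from $y$ to $x$ at constant speed during $[s+\sigma,t-\sigma]$. Put $\gamma=\gamma_0+\varepsilon\nu(\gamma_0)$. Its length is at most $C\delta$. Using $\delta\le C$,
$$\int|\dot\gamma|^2\le\frac{(1+C/m)\delta^2}{\tau-2\sigma}\le\frac{\delta^2}\tau+Ca^2\sigma+\frac{C\delta^2}{m\tau}\le\frac{\delta^2}\tau+CE .$$

Fix $\chi\in C_c^\infty(B(0,1))$ with $\int\chi^2=1$, and define
$$\eta_\theta(z)=\varepsilon^{-d}\chi^2\big((z-\gamma(\theta))/\varepsilon\big),\qquad w=\log u,\qquad I(\theta)=\int\eta_\theta w_\theta .$$
By (2), $\eta$ is supported in $\Omega$. On this time interval $u$ is bounded above and away from zero, so we may test (1) with $\eta/u$. This gives
$$I'=\int\eta\Big[|\nabla w|^2+\Big(\dot\gamma-V-\frac{\nabla\eta}\eta\Big)\cdot\nabla w\Big]+\int V\cdot\nabla\eta\ \ge\ -\frac14(|\dot\gamma|+Cm)^2-Cm^2,$$
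where we completed the square and used $\int|\nabla\eta|^2/\eta\le Cm^2$. Therefore
$$I(t-\sigma)\ge I(s+\sigma)-\frac{\delta^2}{4\tau}-CE.$$

At the initial end, (4) gives $I(s+\sigma)\ge-\frac d2\log\tau-CE$. At the final end, (4) and Jensen's inequality give
$$\Gamma_{s,t}(y,x)\ge c\,\sigma^{-d/2}e^{-C\varepsilon^2/\sigma}\varepsilon^d\int\eta_{t-\sigma}u_{t-\sigma}\ge e^{I(t-\sigma)-CE}.$$
These three inequalities prove the lower bound. ∎

We next bound the average speed of the process conditioned to end at a given point $x$. For $k\ge0$, put $\tau_k=2^{-k}/M$ and
$$\pi_k(dy)=\frac{\rho_{1-\tau_k}(y)\,\Gamma_{1-\tau_k,1}(y,x)}{\rho_1(x)}\,dy,\qquad v_k=\frac1{\tau_k}\int\delta(x,y)\,\pi_k(dy).$$
Each $\pi_k$ is a probability measure.

**Lemma 9.** *For all $x\in\bar\Omega$ and $k\ge0$, $v_k\le C\big(M(k+1)^2+\tau_k^{-1/2}\big)$.*

**Proof.** Write $\tau=\tau_k$ and $m=\max(M,\tau^{-1/2})$. The function
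$$q_y(z)=\frac{\Gamma_{1-\tau,1-\tau/2}(y,z)\,\Gamma_{1-\tau/2,1}(z,x)}{\Gamma_{1-\tau,1}(y,x)}$$
is a probability density, and $\pi_{k+1}$ has density $\int q_y\,\pi_k(dy)$.

Put $\delta=\delta(x,y)$, $\alpha=\delta(x,z)$, $\alpha'=\delta(z,y)$ and $Q=2\alpha^2+2\alpha'^2-\delta^2$. The triangle inequality gives
$$Q\ge(2\alpha-\delta)^2,\qquad Q\ge(2\alpha'-\delta)^2,$$
so $\alpha+\alpha'\le\delta+\sqrt Q$. With $E=m^2\tau+m\delta$, three applications of Lemma 8 yield
$$q_y(z)\le\tau^{-d/2}e^{-Q/(4\tau)+Cm\sqrt Q+CE}\le\tau^{-d/2}e^{-Q/(8\tau)+CE}.$$
When $|z-x|\ge\delta$, we have $Q\ge|z-x|^2$. Hence
$$\int q_y\,e^{Q/(16\tau)}dz\le Ce^{CE}(1+\delta/\sqrt\tau)^d\le e^{CE}.$$
Jensen's inequality gives $\int q_yQ\le C\tau E$, and therefore $\int2\alpha\,q_y\le\delta+C\sqrt{\tau E}$.

Average over $\pi_k$ and divide by $\tau$ to obtain
$$v_{k+1}\le v_k+C\sqrt{m^2+mv_k}.$$
Thus $\sqrt{v_{k+1}}\le\sqrt{v_k}+C(\sqrt M+\tau_k^{-1/4})$. Since $v_0\le CM$ and $\tau_k^{-1/4}$ grows geometrically, summation proves the lemma. ∎

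The last lemma handles very small distances.

**Lemma 10.** *If $\Lambda\ge M$ and $0<r=|x-x'|\le1/\Lambda$, then*
$$|\rho_1(x)-\rho_1(x')|\le Cr\Big(\Lambda+M\log\frac e{\Lambda r}\Big)\int_\Omega G^c_{\Lambda^{-2}}(x-z)\rho_1(z)\,dz .$$

**Proof.** Let $\tau=\Lambda^{-2}$. The lower bound in (4) gives
$$\int_{B(z,\sqrt\tau)\cap\Omega}\rho_{1-\tau}\le C\tau^{d/2}\rho_1(z).$$
We also have
$$G^c_\tau(x-y)\le C\tau^{-d/2}\int_{B(y,\sqrt\tau)\cap\Omega}G_\tau^{c/2}(x-z)\,dz.$$
Integrate (5) against $\rho_{1-\tau}$, and apply these two inequalities with Fubini's theorem. ∎

**Proof of Theorem 2.** Let $r=|x-x'|$ and $R=2\tau_kv_k$. By Markov's inequality, $\pi_k$ gives mass at least $1/2$ to $\{y:\delta(x,y)\le R\}$. On that set, Lemma 8 gives
$$\log\frac{\Gamma_{1-\tau_k,1}(y,x')}{\Gamma_{1-\tau_k,1}(y,x)}\ge-C\Big(1+M^2\tau_k+\frac{(R+r)^2}{\tau_k}\Big).$$
The $\pi_k$-average of this ratio of kernels is $\rho_1(x')/\rho_1(x)$. By Lemma 9,
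$$\log\frac{\rho_1(x)}{\rho_1(x')}\le C\big(1+M2^{-k}(k+1)^4+M2^kr^2\big).$$
Choose $k\ge0$ with $2^k\le D\lambda(r)^2/r<2^{k+1}$. Then $k+1\le C\lambda(r)$. By symmetry in $x$ and $x'$,
$$|\log\rho_1(x)-\log\rho_1(x')|\le C\big(1+Mr\lambda(r)^2\big). \tag{8}$$

It remains to remove the additive constant. Put $\Lambda=M\log^2(eM)$, and note that $\lambda(r)\ge c\log(eM)$ whenever $r\le1/M$. It follows that $Mr\lambda(r)^2\ge c$ for $r\ge1/\Lambda$, so (8) suffices in that range.

For all $r$, we have $Mr\lambda(r)^2\le C(1+\Lambda r)$. Thus (8) gives $\rho_1(z)\le Ce^{C\Lambda|z-x|}\rho_1(x)$, and the integral in Lemma 10 is at most $C\rho_1(x)$. For $r\le1/\Lambda$, we conclude that
$$\log\frac{\rho_1(x')}{\rho_1(x)}\le\frac{|\rho_1(x')-\rho_1(x)|}{\rho_1(x)}\le Cr\Big(\Lambda+M\log\frac e{\Lambda r}\Big)\le CMr\lambda(r)^2 .$$
Exchanging $x$ and $x'$ completes the proof. ∎

For Proposition 4 we use Moser's flux construction, as EOP do. The additional step is to pass through an intermediate density that dominates the fluxes.

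**Proof of Proposition 4.** Let $k(z)=(|z|+1/L)^{1/2-d}$, and let $*$ denote convolution over $\Omega$. Uniformly in $y\in\Omega$, we have $\int_\Omega k(x-y)\,dx\asymp1$. Let $g$ be the probability density proportional to $k*\rho_d$. Then
$$|\nabla\log g|\le dL,\qquad g\le CL^d,\qquad k*g\le Cg .$$
The last bound follows from $\int_\Omega k(x-z)k(z-y)\,dz\le Ck(x-y)$, which holds because one of $|x-z|$ and $|z-y|$ is at least $|x-y|/2$.

For $f\in\{\rho_n,\rho_d,g\}$, put $J_f=\int_0^\infty\nabla P_tf\,dt$. Then
$$\int J_f\cdot\nabla\phi=\int(f-\rho_n)\phi\qquad(\phi\in H^1(\Omega)).$$
For $t\le1$, (3) gives $|\nabla_x h_t(x,y)|\le Ct^{-3/4}|x-y|^{1/2-d}$. For $t\ge1$, (3) and the spectral gap give $\|\nabla P_tf\|_\infty\le Ce^{-ct}$. Therefore
$$|J_f(x)|\le C\int|x-y|^{1/2-d}f(y)\,dy\le C(k*f)(x)\le Cg(x).$$
The middle inequality uses $f(y)\asymp f(x)$ for $|x-y|\le1/L$.

Choose $\omega=e^{-CL}$ so that $\rho_n,\rho_d\ge\omega g$. For $f=\rho_n$ or $f=\rho_d$, the mixture $u=(1-\theta)f+\theta g$ satisfies
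$$u\ge\tfrac12(\theta+\omega)g,\qquad|\nabla\log u|\le dL.$$
When $\theta$ depends on time, $u$ solves (1) with
$$V=\nabla\log u+\dot\theta\,(J_g-J_f)/u .$$
On $[0,1/4]$, take $f=\rho_n$ and raise $\theta$ from $0$ to $1$. On $[1/4,1/2]$, take $f=\rho_d$ and lower $\theta$ to $0$. On each interval let $\log(\theta+\omega)$ be affine in time. Then $|\dot\theta|\le CL(\theta+\omega)$, so $|V|\le CL$. After time $1/2$, use $V=\nabla\log\rho_d$. ∎

**Proof of Theorem 3.** Let $k_0$ be a large constant, and let $N$ be the largest integer with $16^N\le M$. Take $M$ large enough that $N>k_0$. Write $s=1-t$, and define
$$a_k=Mk^2,\qquad w_k=a_{k+1}-a_k,\qquad s_k=16^{-k}/M,\qquad r_k=w_ks_k=(2k+1)16^{-k}.$$
Fix $\chi\in C_c^\infty(B(0,2))$ with $\chi(z)=z_1$ on $B(0,1)$. Fix a smooth function $\theta$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $k_0\le k<N$, set
$$\xi_k=x+(a_k+a_{k+1})s\,\mathbf e_1,\qquad\phi_k=w_kr_k\,\theta(s/s_k)\,\chi(\xi_k/r_k),$$
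and let
$$\Phi=a_{k_0}x_1+\sum_{k=k_0}^{N-1}\phi_k .$$

*The supports are nested.* The function $\phi_k$ is supported in $Q_k=\{0\le s\le s_k,\ |\xi_k|\le2r_k\}$. Put $Q_N=\emptyset$. On $Q_{k+1}$, we have $s\le s_k/16$ and
$$|\xi_k|\le2r_{k+1}+(w_k+w_{k+1})s_{k+1}\le4r_{k+1}\le r_k/2 .$$
Thus $Q_{k+1}\subset Q_k$, and $\phi_k=w_kx_1+(a_{k+1}^2-a_k^2)s$ near $Q_{k+1}$. Near each point of $Q_k\setminus Q_{k+1}$, the sum telescopes to
$$\Phi=a_kx_1+(a_k^2-a_{k_0}^2)s+\phi_k. \tag{9}$$
On $Q_{k_0}$ we have $|x|\le Ck_0^216^{-k_0}$. For large $k_0$, this set therefore stays away from $\partial\Omega$ and lies in $\{t>1/2\}$.

*The drift is bounded.* We have
$$|\nabla\phi_k|\le Cw_k,\qquad|\nabla^2\phi_k|\le C/s_k\le CM^2,\qquad|\nabla^3\phi_k|\le CM^3.$$
Since $w_k/a_k\to0$, we may fix $k_0\ge2$ so large that $|\nabla\phi_k|\le a_k/2$. Then $\partial_1\Phi\ge a_k/2$ throughout $Q_k$, and $|\nabla\Phi|\le2a_N$ everywhere.

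Let $\mathcal R=\partial_s\Phi-|\nabla\Phi|^2+\Delta\Phi$. On $Q_k\setminus Q_{k+1}$, (9) gives
$$\mathcal R=-a_{k_0}^2+w_k^2\,\theta'\chi+w_k\,\partial_1\phi_k-|\nabla\phi_k|^2+\Delta\phi_k .$$
The motion of $\xi_k$ has cancelled the large term $2a_k\partial_1\phi_k$. Since $w_k^2\le9Ma_k$, we get $|\mathcal R|\le CMa_k$ on this set.

Define
$$\rho=-Z^{-1}\partial_1e^{-\Phi}=Z^{-1}(\partial_1\Phi)e^{-\Phi},\qquad V=\frac{\mathcal R}{\partial_1\Phi}\,\mathbf e_1,$$
where $Z$ normalizes $\rho$ at $t=1/2$. Then $\rho>0$ and $|V|\le CM$. Applying $-Z^{-1}\partial_1$ to the identity $(\partial_t-\Delta)e^{-\Phi}=\mathcal Re^{-\Phi}$ gives the equation in (1).

Outside $Q_{k_0}$, we have $\rho\propto e^{-a_{k_0}x_1}$ and $V=-a_{k_0}\mathbf e_1$, so the boundary flux vanishes. We use this solution on $[1/2,1]$. On $[0,1/2]$, Proposition 4 reaches its initial value from $\rho_n$ with a drift of size $CM$.

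*The terminal density.* At $s=0$, we have $\log\rho_1=\log\partial_1\Phi-\Phi-\log Z$, and $\Phi=a_Nx_1$ near the origin. Since $\partial_1\Phi\ge M$, the derivative bounds above give
$$a_N\le\|\nabla\log\rho_1\|_\infty\le2a_N+CM,\qquad\|\nabla^2\log\rho_1\|_\infty\le CM^2,$$
where $a_N\asymp M\log^2M$.

Finally, let $1/M\le r\le r_*:=2r_{k_0}$, and let $k<N$ be the largest index with $r\le2r_k$. Either $k=N-1$ or $r>16^{-k-1}$. In both cases $k\ge c\lambda(r)$. At $s=0$ the segment from $0$ to $r\mathbf e_1$ lies in $Q_k$, so
$$\log\rho_1(0)-\log\rho_1(r\mathbf e_1)\ge\tfrac12Mk^2r-\log2\ge\tfrac14Mk^2r\ge cMr\lambda(r)^2 .\qquad∎$$

**Proof of Corollary 5.** The upper bound is Proposition 4. For the lower bound, let $f=\log\rho_d$ and choose $z$ with $|\nabla f(z)|=L$. Take $\varepsilon=c/(1+\beta)$ with $c$ small. On the ball in (2), we have $|\nabla f-\nabla f(z)|\le L/2$. This ball contains two points at distance $\varepsilon$ where $f$ differs by at least $L\varepsilon/2$. Theorem 2 gives $L\le C\mathcal M(\rho_d)\lambda(\varepsilon)^2$, as required. The densities of Theorem 3 attain this bound.

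For $\rho_d\propto2+\sin kx_1$ with $k$ large, $L\asymp k$ and we may take $\beta\asymp k$. Suppose a drift bounded by $M$, with $1\le M\le k/\pi$, reaches this density. Apply Lemma 10 with $\Lambda=M$ to a maximum and a minimum at distance $r=\pi/k$. This gives $1\le CMr\log(e^2/(Mr))$, and hence $M\ge ck$. ∎

**Proof of Corollary 6.** By Proposition 4, the density proportional to $e^{-cM\operatorname{dist}(x,A)}$ is reachable with drift at most $M$. Its $L^2$ distance from $\rho_d$ is at most $CM^{-1/2}$.

For the lower bound, let $r=\kappa/M$ with $\kappa$ small, and put $S=\{x\in A:x+r\mathbf e_1\notin A\}$. Every progression $x+r\mathbb Z\mathbf e_1$ that meets $A$ has a last point in $A$, and that point belongs to $S$. Since $A$ contains a cube, $|S|\ge cr$.

Write $\eta=\|\rho_1-\rho_d\|_2$. On $S$, we have $\rho_d(x)-\rho_d(x+r\mathbf e_1)=1/|A|$. Lemma 10 with $\Lambda=M$, the triangle inequality and Young's inequality give
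$$\frac{|S|^{1/2}}{|A|}\le2\eta+C\kappa\log\frac{e^2}\kappa\,\Big(\frac{|S|^{1/2}}{|A|}+\eta\Big).$$
For a sufficiently small fixed $\kappa$, this yields $\eta\ge c|S|^{1/2}\ge cM^{-1/2}$. ∎
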